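\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\mathsf{P}^\perp}
\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A short proof of dynamic metastability\\ in the self-attention model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geshkovski, Koubbi, Polyanskiy and Rigollet proved that well-separated groups of
particles in the self-attention model collapse to tight clusters, which then
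survive for an exponentially long time. We give a short, self-contained proof of
their theorem. It rests on the observation that distant particles change the
diameter of a group at a rate proportional to that diameter. The collapse and its
persistence then follow together from one explicit barrier. The argument also
improves the collapse time, shows that the clusters become doubly exponentially
tight, and carries over to the mean-field equation.
\end{abstract}

\section{Introduction}

A Transformer \cite{vaswani} passes a sequence of vectors, the \emph{tokens},
through layers in which they interact by \emph{self-attention}. In the idealization
of \cite{glpr}, depth becomes time and the tokens become $n$ particles on the unit
sphere $\sphere$, driven by
\begin{equation}\label{SA}\tag{SA}
\dot x_i=\proj_{x_i}\sum_{j=1}^n
\frac{e^{\beta\ip{x_i}{x_j}}}{\sum_{\ell=1}^n e^{\beta\ip{x_i}{x_\ell}}}\,x_j,
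\end{equation}
or by the unnormalized variant
\begin{equation}\label{USA}\tag{USA}
\dot x_i=\frac1n\,\proj_{x_i}\sum_{j=1}^n e^{\beta(\ip{x_i}{x_j}-1)}x_j.
\end{equation}
Here $\proj_xy=y-\ip{x}{y}x$, and $\beta$ is an inverse temperature.

When $d\geq3$, almost every trajectory converges to a single cluster
\cite{markdahl,criscitiello,glpr}. For large $\beta$, however, simulations show
several clusters coexisting for a very long time. Geshkovski, Koubbi, Polyanskiy and
Rigollet \cite{gkpr} established this \emph{dynamic metastability} for
well-separated initial data. This note gives a simpler proof of their result.

\subsection{Main result}

The initial data are those of \cite[Definition 1.1]{gkpr}.

\begin{definition}[$(\beta,\eps)$-separated configurations]\label{def:sep}
Let $d,n\geq2$, $\beta>1$ and $\eps\in(0,\frac1{16})$. Given
$w_1,\ldots,w_k\in\sphere$ with $k\leq n$, put\footnote{If $k=1$, then $\alpha$ may
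be any number satisfying \eqref{eq:gamma}.}
\[
\mathscr S_q(h):=\{x\in\sphere\colon\ip{x}{w_q}\geq1-h\},\qquad
\alpha:=\max_{p\neq q}\ \max_{x\in\mathscr S_p(2\eps),\,y\in\mathscr S_q(2\eps)}\ip{x}{y}.
\]
A configuration of $n$ points is \emph{$(\beta,\eps)$-separated} if the $w_q$ can be
chosen so that each point lies in one of the caps $\mathscr S_q(\eps)$ and
\begin{equation}\label{eq:gamma}
\gamma:=1-\alpha-8\eps-\frac1\beta\log\frac{2n^2}{\eps}>0.
\end{equation}
\end{definition}

Since $\alpha<1$, the caps $\mathscr S_q(2\eps)$ are disjoint. For a separated
initial configuration, the groups $I_q:=\{i\colon x_i(0)\in\mathscr S_q(\eps)\}$
therefore partition $\{1,\ldots,n\}$. We write $m_q:=|I_q|/n$ for their masses.

\begin{theorem}\label{thm:main}
Let $(x_i(\cdot))_{i=1}^n$ solve \eqref{SA} or \eqref{USA} from a
$(\beta,\eps)$-separated configuration, and let
\begin{equation}\label{eq:lambda}
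0<\lambda\leq1-\alpha-\frac1\beta\log(2n^2).
\end{equation}
There are times $T_2>T_1>0$, satisfying
\[
T_1\leq\frac n2\left(e^{4\eps\beta}+\lambda\beta\right)
\qquad\text{and}\qquad T_2=\frac{\eps}{n}\,e^{(1-\alpha)\beta},
\]
for which the following hold for every $q\in\{1,\ldots,k\}$.
\begin{enumerate}
\item A particle that starts in $\mathscr S_q(\eps)$ stays in $\mathscr S_q(2\eps)$
throughout $[0,T_2]$.
\item If $t\in[T_1,T_2]$ and $x_i(t),x_j(t)\in\mathscr S_q(2\eps)$, then
$\|x_i(t)-x_j(t)\|^2\leq2e^{-\lambda\beta}$.
\end{enumerate}
Moreover, for all $i,j\in I_q$ and $t\in[0,T_2]$,
\begin{equation}\label{eq:decay}
\|x_i(t)-x_j(t)\|^2\leq4\eps\exp\left(e^{4\eps\beta}-m_qt\right).
\end{equation}
\end{theorem}

\begin{remark}[The original statement]
Theorem \ref{thm:main} contains \cite[Theorem 1.2]{gkpr}. That theorem asserts
items 1 and 2 with $T_2\geq\frac{\eps}{n}e^{(1-\alpha)\beta}$ and the weaker bound
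$T_1\leq2ne^{8\eps\beta}+en\lambda\frac{\beta^2}{\beta-1}$. It requires $\lambda$ to
be smaller than each of two quantities \cite[Remark 1.3]{gkpr}. The second of these
is
\[
1-\alpha-8\eps-\frac1\beta\log\frac{2n^2}{1-8\eps},
\]
so every $\lambda$ allowed there satisfies \eqref{eq:lambda}. Our statement holds for
each fixed $\beta$, and does not need the further assumption in \cite{gkpr} that
$\gamma$ and $\lambda$ stay bounded away from zero as $\beta\to+\infty$.
\end{remark}

\begin{remark}[Size of the clusters]
One has $T_2=2ne^{(\gamma+8\eps)\beta}$, and $m_q\geq2/n$ for any group with two or
more particles. Hence on $[T_2/2,T_2]$, \eqref{eq:decay} bounds the squared diameter
of each group by $4\eps\exp(-e^{\gamma\beta})$, which is doubly exponentially small
in $\gamma\beta$.
\end{remark}

\subsection{Discussion and outline}

\subsubsection{What makes the proof shorter (\S\ref{sec:proof})}

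Let $u$ be half the squared diameter of a group. In \cite[\S2]{gkpr}, the force
exerted by the other groups is bounded at each endpoint of the diameter separately,
which gives
\[
\dot u\leq-\frac2n\,u(1-u)e^{-\beta u}+2ne^{-(1-\alpha)\beta}.
\]
The last term dominates once $u$ is small, and much of that proof deals with this.
It introduces a stopping time, compares $u$ up to that time with an auxiliary
equation whose hitting time is estimated in two regimes \cite[Lemma 2.1]{gkpr}, and
then shows separately that smallness persists \cite[Lemma 2.2]{gkpr}.

The two endpoints, however, move in the same velocity field, and only the
\emph{difference} of the forces on them affects their distance. Estimating this
difference gives an error proportional to $u$. Condition \eqref{eq:gamma} lets the
attraction absorb this error at every scale, leaving
\[
\dot u\leq-m_q\,ue^{-\beta u}.
\]
One line of calculus then shows that $u\exp(e^{\beta u})$ decays at rate $m_q$. The
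intermediate stopping time and both lemmas are no longer needed, and $\lambda$
appears only when $T_1$ is read off at the end. We phrase the argument with barriers,
so that only smooth functions are differentiated.

\subsubsection{The mean-field regime (\S\ref{sec:mf})}

The estimates depend on the size of a group only through its mass, so they apply to
measures as well. They recover \cite[Theorem 5.2]{gkpr}, which has a separate proof
there, with a bound on the diameter in place of a mean-square bound.

\subsection{Related work}

\paragraph{Self-attention dynamics.}
See \cite{glpr,rigollet} for surveys. The formation of metastable clusters and their
later merging are studied in \cite{bpa1,bpa2}, and causal attention in \cite{kpr}.
A metastability result for kernels with positional weights appears in
\cite[Appendix H]{imaizumi}, again divided into aggregation and propagation of
smallness. For a discrete-time variant, \cite{gao} finds by linearization that
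internal deformations of a cluster are damped. We know of no proof of
\cite[Theorem 1.2]{gkpr} in its full generality other than the original one, and we
keep two of its ingredients. Step~1 below is the confinement computation of
\cite[\S2, Step 1]{gkpr}, which goes back to the hemisphere argument of
\cite[Lemma 6.4]{glpr}. Following the farthest pair in a cap is also taken from
\cite{gkpr}.

\paragraph{Consensus and synchronization.}
Contracting a diameter through the weight that its two endpoints have in common is
the idea behind Dobrushin's coefficient of ergodicity; see \cite{mt}. For constant
weights, that is, for identical Kuramoto oscillators and their analogue on the
sphere, it is well known that each particle contributes a multiple of
$1-\ip{x_i}{x_j}$ to the derivative of $\ip{x_i}{x_j}$; see for instance \cite{hkp}.
Estimates of this kind control a majority group of oscillators in the presence of
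outsiders \cite[\S4]{haryoo}. Step~2 adapts these ideas to attention weights, which
vary from one particle to another. The barrier method itself is classical.

\section{A direct proof}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both models have the form
\[
\dot x_i=\sum_{\ell=1}^na_{i\ell}\big(x_\ell-\ip{x_i}{x_\ell}x_i\big),
\qquad a_{i\ell}=\frac{e^{\beta\ip{x_i}{x_\ell}}}{Z_i},
\]
with $Z_i=\sum_\ell e^{\beta\ip{x_i}{x_\ell}}$ or $Z_i=ne^\beta$. We use two
properties of the weights:
\begin{gather}
\tfrac1n\,e^{\beta(\ip{x_i}{x_\ell}-1)}\leq a_{i\ell}\leq e^{\beta(\ip{x_i}{x_\ell}-1)},
\label{eq:size}\\
|a_{i\ell}-a_{j\ell}|\leq2\beta\|x_i-x_j\|\max\{a_{i\ell},a_{j\ell}\}.
\label{eq:lip}
\end{gather}
The first follows from $e^\beta\leq Z_i\leq ne^\beta$. For the second, let
$r=\|x_i-x_j\|$. Passing from $i$ to $j$ changes the numerator and the denominator
of $a_{i\ell}$ by a factor of at most $e^{\beta r}$ each, so the smaller weight is at
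least $e^{-2\beta r}\geq1-2\beta r$ times the larger.

Put $\delta:=ne^{-(1-\alpha)\beta}$. Then $T_2=\eps/\delta$, and \eqref{eq:gamma}
reads
\begin{equation}\label{eq:delta}
\delta<\frac{\eps}{2n}\,e^{-8\eps\beta}.
\end{equation}
Let $\psi(u):=u\exp(e^{\beta u})$, which is strictly increasing on $[0,+\infty)$. We
claim that for all $t\in[0,T_2]$, all $q$ and all $i,j\in I_q$,
\begin{align}
\ip{x_i(t)}{w_q}&\geq1-\eps-\delta t,\label{A}\tag{A}\\
\psi\big(1-\ip{x_i(t)}{x_j(t)}\big)&\leq\psi(4\eps)\,e^{-m_qt}.\label{B}\tag{B}
\end{align}
Both hold at $t=0$: points of $\mathscr S_q(\eps)$ are within $\sqrt{2\eps}$ of
$w_q$, so initially $1-\ip{x_i}{x_j}=\frac12\|x_i-x_j\|^2\leq4\eps$.

Let $t\in[0,T_2]$ be the largest time up to which all of these finitely many
inequalities hold. Steps 1 and 2 show that if one of them is an equality at $t$, then
its slack has a strictly positive derivative there. All of them therefore persist
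slightly beyond $t$, which forces $t=T_2$. In both steps everything is evaluated at
time $t$. By \eqref{A}, each group lies in its cap $\mathscr S_q(2\eps)$, so
\eqref{eq:size} gives
\begin{equation}\label{eq:far}
a_{i\ell}\leq\delta/n\qquad\text{for }i\in I_q,\ \ell\notin I_q.
\end{equation}

\subsubsection*{Step 1. Equality in \eqref{A}}

In this case $\ip{x_\ell}{w_q}\geq\ip{x_i}{w_q}>0$ for all $\ell\in I_q$. In the sum
\[
\ddt\ip{x_i}{w_q}
=\sum_{\ell=1}^na_{i\ell}\big(\ip{x_\ell}{w_q}-\ip{x_i}{x_\ell}\ip{x_i}{w_q}\big),
\]
the terms with $\ell\in I_q$ are thus nonnegative. There are fewer than $n$ other
terms, and each is at least $-\delta/n$ by \eqref{eq:far} and
$\|\proj_{x_i}x_\ell\|\leq1$. Hence $\ddt\ip{x_i}{w_q}>-\delta$, as required.

\subsubsection*{Step 2. Equality in \eqref{B}}

In this case $u:=1-\ip{x_i}{x_j}$ satisfies $0<u\leq4\eps<\frac14$, and $x_i,x_j$ is
a farthest pair in its group. Writing $s=\ip{x_i}{x_\ell}$ and $s'=\ip{x_j}{x_\ell}$,
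we have
\[
\dot u=-\sum_{\ell=1}^nc_\ell,\qquad
c_\ell:=a_{i\ell}\big[s'-(1-u)s\big]+a_{j\ell}\big[s-(1-u)s'\big].
\]
If $\ell\in I_q$, then $s,s'\in[1-u,1]$. Both brackets are nonnegative, and they add
up to $u(s+s')>\frac32u$. By \eqref{eq:size},
\[
c_\ell>\frac{3}{2n}\,ue^{-\beta u}.
\]
If $\ell\notin I_q$, we regroup the terms and use \eqref{eq:lip}, \eqref{eq:far} and
$|s-s'|\leq\|x_i-x_j\|=\sqrt{2u}$:
\[
|c_\ell|=\big|u(a_{i\ell}s+a_{j\ell}s')-(a_{i\ell}-a_{j\ell})(s-s')\big|
\leq\frac{\delta}{n}(2u+4\beta u)\leq\frac{6\beta\delta}{n}\,u.
\]
By \eqref{eq:delta} and the inequality $2y\leq e^y$ at $y=4\eps\beta$,
\[
6\beta\delta\leq\frac{3\eps\beta}{n}\,e^{-8\eps\beta}
\leq\frac1{2n}\,e^{-4\eps\beta}\leq\frac{m_q}{2}\,e^{-\beta u}.
\]
Summing over $\ell$ now gives
$\dot u<-\frac32m_que^{-\beta u}+6\beta\delta u\leq-m_que^{-\beta u}$. Therefore
\[
\ddt\log\psi(u)=\Big(\frac1u+\beta e^{\beta u}\Big)\dot u
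<-m_q\big(e^{-\beta u}+\beta u\big)\leq-m_q,
\]
as required. This proves the claim.

\subsubsection*{Step 3. Reading off the conclusions}

Item 1 follows from \eqref{A}, and \eqref{eq:decay} follows from \eqref{B} because
$2u\leq\psi(u)$. For item 2, put $\tau:=T_2/n$, so that $\tau>2e^{8\eps\beta}$ by
\eqref{eq:delta}, and set
\[
T_1:=\frac n2\min\big\{e^{4\eps\beta}+\lambda\beta,\ \tau\big\}\in(0,T_2).
\]
Let $t\in[T_1,T_2]$ and $x_i(t),x_j(t)\in\mathscr S_q(2\eps)$ with $i\neq j$. Since
the caps are disjoint, item 1 gives $i,j\in I_q$, and so $m_q\geq2/n$. By
\eqref{eq:decay},
\[
\|x_i(t)-x_j(t)\|^2\leq4\eps\max\big\{e^{-\lambda\beta},e^{-\tau/2}\big\}
\leq2e^{-\lambda\beta},
\]
because $4\eps e^{-\tau/2}\leq4\eps/\tau=4n^2e^{-(1-\alpha)\beta}\leq2e^{-\lambda\beta}$
by \eqref{eq:lambda}.
\end{proof}

\section{The mean-field regime}\label{sec:mf}

This section is not needed for Theorem \ref{thm:main}. Consider the continuity
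equation
\[
\partial_t\mu+\mathrm{div}(v[\mu]\mu)=0,\qquad
v[\mu](x)=\int\frac{e^{\beta\ip{x}{y}}}{Z_\mu(x)}\,\proj_xy\,\mu(\mathrm{d}y),
\]
where $Z_\mu(x)=\int e^{\beta\ip{x}{y}}\mu(\mathrm{d}y)$ or $Z_\mu(x)=e^\beta$. For
every initial probability measure $\mu_0$ on $\sphere$ it has a unique weak solution,
continuous in time, and $\mu(t)$ is the image of $\mu_0$ under the flow $\Phi^t$ of
the field $v[\mu(t)]$; see \cite{glpr} and \cite[\S5]{gkpr}. The hypothesis below is
that of \cite[Definition 5.1]{gkpr}.

\begin{theorem}\label{thm:mf}
Let $\beta$, $\eps$, the caps and $\alpha$ be as in Definition \ref{def:sep}. Let
$\mu_0$ give mass $1/k$ to each $\mathscr S_q(\eps)$, and assume in place of
\eqref{eq:gamma} that
\[
\gamma':=1-\alpha-8\eps-\frac1\beta\log\frac{2k^2}{\eps}>8\eps.
\]
Then for $0\leq t\leq T_2:=\frac{\eps}{k}e^{(1-\alpha-4\eps)\beta}$, all $q$ and all
$x,y\in\mathscr S_q(\eps)$,
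\[
\Phi^t(x)\in\mathscr S_q(2\eps)\qquad\text{and}\qquad
\|\Phi^t(x)-\Phi^t(y)\|^2\leq4\eps\exp\left(e^{4\eps\beta}-t/k\right).
\]
\end{theorem}

In particular, the squared diameter of $\Phi^t(\mathscr S_q(\eps))$ is at most
$e^{-\gamma'\beta}$ on $[T_1,T_2]$, where $T_1:=k(e^{4\eps\beta}+\gamma'\beta)$. Since
$T_1<2ke^{\gamma'\beta}=\frac{\eps}{k}e^{(1-\alpha-8\eps)\beta}<T_2$, this implies
\cite[Theorem 5.2]{gkpr}.

\begin{proof}[Proof of Theorem \ref{thm:mf}]
Label particles by their initial positions, so that $I_q=\mathscr S_q(\eps)$,
$x_i(t)=\Phi^t(i)$ and $m_q=1/k$. Sums over $\ell$ become integrals against $\mu_0$,
with $a_{i\ell}=e^{\beta\ip{x_i}{x_\ell}}/Z_{\mu(t)}(x_i)$. Take
$\delta:=ke^{-(1-\alpha-4\eps)\beta}$. Then $T_2=\eps/\delta$, and \eqref{eq:delta}
holds with $k$ in place of $n$. It suffices to prove \eqref{A} and \eqref{B}.

As long as they hold, $\frac1ke^{(1-4\eps)\beta}\leq Z_{\mu(t)}(x_i)\leq e^\beta$ for
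$i\in I_q$. Hence $a_{i\ell}\geq e^{\beta(\ip{x_i}{x_\ell}-1)}$ for $\ell\in I_q$,
while $a_{i\ell}\leq\delta$ for $\ell$ in the other groups, whose total mass is less
than $1$. Inequality \eqref{eq:lip} is unchanged. In the cases of equality, Steps 1
and 2 thus give the same bounds as before, namely $\ddt\ip{x_i}{w_q}>-\delta$ and
\[
\dot u<-\tfrac32m_que^{-\beta u}+6\beta\delta u\leq-m_que^{-\beta u}.
\]

The inequalities are now indexed by a compact set, and their slack and its time
derivative are jointly continuous in the index and in time. At a time when all of
them hold, the derivative is bounded below by a positive constant on an open
neighborhood of the indices with zero slack. Off this neighborhood the slack itself
is bounded below by a positive constant. So all the inequalities again persist a
little longer, and therefore hold up to $T_2$.
\end{proof}

\end{document}
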